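# Bayes-Optimal Budgets for Finding Simplest Good Designs Among Many Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A design is good in the ordinal sense if it ranks in the top $g$ of $k$ designs, so its goodness depends on all the others. We ask how the budget needed to find the $m$ simplest good designs depends on $k$. We assume independent performances with a known common Gaussian prior, Gaussian noise of known common variance, distinct complexities, fixed $m$, and $g/k\to\rho\in(0,1)$ as $k\to\infty$. First, we show that the least probability of incorrect selection with $T\to\infty$ replications, over all sequential procedures, has order $T^{-1/2}$ however fast $k$ grows. Second, we find its leading constant when $T/k$ has a finite limit, when $k\ll T\ll k^2$, and when $T\gg k^2$. Third, we deduce that the budget needed for a small error probability is not monotone in $k$. Small, intermediate and very large design spaces need budgets in the asymptotic ratio $4:(1+\sqrt A)^2:1$, where $A$ is a universal optimal stopping constant and $9\le(1+\sqrt A)^2<11.25$.

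Keywords: **Simulation-based optimization, complexity preference, computing budget allocation, Bayesian ranking and selection, optimal stopping.**

## I. Introduction

When several designs of a simulated system perform well, the simplest are usually the ones to implement. Jia, Zhou, and Chen [1] formalized this preference by calling the top $g$ of $k$ designs good and asking for the $m$ simplest good designs. Their definition is ordinal, which spares the user from choosing a performance threshold. It also creates a tension. The answer typically lies among a few simple designs, but whether each of these is good depends on the whole design space. It is therefore natural to ask whether a larger design space needs a larger budget.

Budget allocation has a long history in ranking and selection. Optimal computing budget allocation (OCBA) was developed for the best design in [2] and for the top several designs in [3]. Large deviations analyses for a fixed number of designs include [4], [5]. For selecting the best of a growing number of designs, the benchmark is a budget linear in $k$ [6]. When the error is averaged over a prior, near ties dominate and convergence is polynomial. Atsidakou et al. [7] bounded the Bayes error of selecting the best design by $T^{-1/2}$ times a factor that grows polynomially in $k$. Komiyama et al. [8] found the Bayes simple regret for a fixed number of Bernoulli designs, within a constant factor. For infinitely many designs from an unknown distribution, Gong and Sellke [9] found the optimal error exponent for returning any design close to the top fraction, and Wang et al. [10] studied adaptive estimation of a quantile.

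Complexity preference with a known threshold was studied in [11], [12]. For the ordinal problem, the allocations of [1] maximize lower bounds that require the entire top-$g$ set to be identified. That paper suggests exploiting the cases in which the selection is correct although this set is wrong. We know of no earlier determination of the Bayes-optimal error for this problem, or of its dependence on $k$.

We make the following contributions, under Assumptions 1–3 below (a known i.i.d. Gaussian model, distinct complexities, fixed $m$, and $g/k\to\rho$). First, the optimal error has order $T^{-1/2}$ regardless of $k$, although the top-$g$ set cannot be identified when $T=o(k^2)$. Second, with $\sigma^2$ the noise variance and $f$ the prior density at its $\rho$-quantile, the optimal error is asymptotic to

$$\frac{mf\sigma}{\rho}\sqrt{\frac{2K}{\pi T}},\qquad K=\begin{cases}1,&T\ll k,\\ (1+\sqrt A)^2,&k\ll T\ll k^2,\\ 4,&T\gg k^2.\end{cases}$$

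We also find $K$ throughout the transition $T/k\to\lambda$. Third, we prove $4\le A<5.54$, so the middle range is the hardest of the three.

The middle range is the main subject of the paper, and its scale can be seen informally. Comparing all designs sequentially with a given level, to resolution $h$, costs about $k/h$ replications. The number of designs below that level then remains uncertain by about $\sqrt{kh}$, which is equivalent to a performance error of $\sqrt{h/k}$. For $h\approx k/T$ this error is about $T^{-1/2}$, and $k$ cancels. The design space thus acts like a single competitor whose noise variance is $A\sigma^2$.

Section II formulates the problem, section III proves the results, section IV evaluates the resulting budgets, and section V concludes.

## II. Problem Formulation

We define the selection problem in subsection II-A, the constants in subsection II-B, and an auxiliary test in subsection II-C.

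### A. Definitions of mSG and the Probability of Correct Selection

The designs $\theta_1,\dots,\theta_k$ have performances $J_1,\dots,J_k$, and smaller is better. Let $G$ be the set of the top $g$ designs.

*Assumption 1:* The $J_i$ are independent $N(0,1)$ variables. Given them, all replications are independent, and those of $\theta_i$ are $N(J_i,\sigma^2)$. The prior and $\sigma>0$ are known.

*Assumption 2:* The complexities are known and distinct, with $C(\theta_1)<\dots<C(\theta_k)$.

*Assumption 3:* $m$ and $\sigma$ are fixed, $k\to\infty$, $T\to\infty$, and $g/k\to\rho\in(0,1)$.

Any other common Gaussian prior reduces to this one by a change of units. The set $S^*$ of the $m$ simplest good designs (mSG) consists of the $m$ members of $G$ with the smallest indexes. It is unique, so it is also the best such set (the bSG of [1]).

A procedure takes at most $T$ replications, chosen sequentially and possibly at random, and returns a set $S$. Its probability of correct selection is $\Pr\{S=S^*\}$, averaged over the prior and the noise. Let

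$$e(k,T)=\inf\Pr\{S\ne S^*\},$$

where the infimum is over all procedures.

Write $\phi,\Phi$ for the standard Gaussian density and distribution function, and put $q=\Phi^{-1}(\rho)$ and $f=\phi(q)$. The symbol $\lesssim$ denotes an inequality valid for large $k$, up to a constant that depends only on fixed parameters. We distinguish three regimes:

- (R1) $T/k\to\lambda\in[0,\infty)$;
- (R2) $T/k\to\infty$ and $T/k^2\to0$;
- (R3) $T/k^2\to\infty$.

### B. Definitions of the Constants

Under $P_\mu$, let $X_t$ be a Brownian motion with drift $\mu$, unit variance and $X_0=0$. A *sign rule* consists of a bounded stopping time $\tau>0$ and an estimate $p\in[0,1]$, determined by the path up to $\tau$, for which

$$H=\int_{\mathbb R}E_\mu\tau\,d\mu,\qquad V=\int_{\mathbb R}E_\mu\big(1\{\mu<0\}-p\big)^2d\mu$$

are finite. Define

$$A=\inf HV\tag{1}$$

over all sign rules. This is a quadratic-loss relative of Chernoff's problem of testing the sign of a drift [13]. See also [14] for zero-one loss and [15] for soft classification between two drifts.

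Next consider one design with $J\sim N(0,1)$. Let $R(z)$ be the infimum of $E(1\{J<q\}-p)^2$ over bounded, possibly randomized, stopping rules that use at most $z$ replications on average and then report $p$. The function $R$ is nonincreasing, and randomization makes it convex. It is continuous at $0$ because $R(z)\ge(1-z)R(0)$. Define

$$K=\begin{cases}\displaystyle K_1(\lambda):=\min_{0\le w<1}\Big[\frac1{1-w}+\frac{\lambda R(\lambda w)}{\sigma^2f^2}\Big]&\text{in (R1)},\\[2mm](1+\sqrt A)^2&\text{in (R2)},\\4&\text{in (R3)}.\end{cases}\tag{2}$$

In particular $K_1(0)=1$.

### C. Definition of the Rank Test

Consider a design $0$ and $n$ *rivals*, all following Assumption 1, where $n/k\to1$. Let $N=\#\{i\ge1:J_i<J_0\}$, which is uniform on $\{0,\dots,n\}$. A *rank test* decides whether $N<r$, where $r$ is an integer with $r/n\to\rho$.

An estimate $\hat N$ gives the test that answers yes when $\hat N<r-\frac12$. If this test errs when $N=j$, then $|\hat N-N|\ge d_j:=|j-r+\frac12|$. Call $j$ *central* if $\rho/2\le j/n\le(1+\rho)/2$. For noncentral $j$ we have $d_j\gtrsim n$. Write $P_j=\Pr\{\cdot\mid N=j\}$.

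## III. Main Results

We bound $A$ in subsection III-A, solve the rank test in subsections III-B to III-D, and return to the mSG in subsection III-E.

### A. Bounding the Stopping Constant

Let $\bar P=\int P_\mu\,d\mu$, with integral $\bar E$, and let $Z_t=X_t/\sqrt t$. Under $\bar P$, $Z_t$ has constant density $t^{-1/2}$. Given the path up to $t>0$, the drift is $N(X_t/t,1/t)$. From any positive time on, the posterior probability $\Phi(-Z_t)$ is a bounded martingale with limit $1\{\mu<0\}$ and quadratic variation rate $\phi(Z_t)^2/t$. Applying this on $\{\tau>\epsilon\}$ and letting $\epsilon\downarrow0$ gives

$$H=\bar E\int_0^\tau dt,\qquad V\ge\bar E\int_\tau^\infty\frac{\phi(Z_t)^2}{t}\,dt,\tag{3}$$

with equality when $p=\Phi(-Z_\tau)$. Hence, for every $c>0$,

$$V+cH\ge\int_{\mathbb R}\int_0^\infty\min\Big\{c,\frac{\phi(z)^2}t\Big\}\frac{dt}{\sqrt t}\,dz=\int_{\mathbb R}4\sqrt c\,\phi(z)\,dz=4\sqrt c.$$

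Taking $c=V/H$ shows that $HV\ge4$.

For an upper bound we use the mixture method of Robbins and Siegmund [16]. Put $u=1/t$ and $Y_u=X_t/t$. Under $P_\mu$, $Y$ is a driftless Brownian motion started at $\mu$. The process

$$\Gamma_t=\frac{t^{3/2}(1+Z_t^2)}{\phi(Z_t)}=\int_{\mathbb R}\zeta^2e^{\zeta Y_u-\zeta^2u/2}\,d\zeta$$

is a positive continuous martingale in $u$. It tends to $0$ as $u\to\infty$, by the law of the iterated logarithm. So $\tau_0=\inf\{t>0:\Gamma_t\ge1\}$ satisfies $0<\tau_0\le1$, and optional stopping gives $P_\mu\{\tau_0\le t\mid X_t\}=\min\{1,\Gamma_t\}$. Let $p_0=\Phi(-Z_{\tau_0})$.

With $y=\sqrt t$ and $y_0(z)=(\phi(z)/(1+z^2))^{1/3}$, we have $\Gamma=(y/y_0)^3$. Eq. (3) becomes

$$H=\iint2(1-\Gamma)_+\,dy\,dz=\frac32\int y_0\,dz,\qquad V=\iint2\min\{1,\Gamma\}\frac{\phi^2}{y^2}\,dy\,dz=3\int\frac{\phi^2}{y_0}\,dz.$$

For a standard Gaussian $Z$, we have $E(1+3Z^2)^{-1}=\Phi(-3^{-1/2})/(\sqrt3\,\phi(3^{-1/2}))<0.482$. Jensen's inequality then gives

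$$HV=\frac{27}{2\sqrt5}\,E(1+3Z^2)^{-1/3}\,E\big(1+\tfrac35Z^2\big)^{1/3}\le\frac{27}{2\sqrt5}(0.482\times1.6)^{1/3}<5.54.$$

This proves the following lemma.

**Lemma 1:** $(\tau_0,p_0)$ is a sign rule, and $4\le A<5.54$.

### B. Estimating the Rank of a Design

Simulate design $0$ for $n_0$ replications, and let $x$ be the sample mean. Apply one and the same rule, which may depend on $x$, independently to each rival, obtaining $p_i\in[0,1]$. Set

$$\hat N=\sum_{i=1}^np_i+n\big(\Phi(x)-E[p_1\mid x]\big).\tag{4}$$

To run a sign rule on a rival *at scale* $h\le1$, subtract $x$ from each replication and multiply by $h/\sigma^2$. The results are increments, over steps of length $h^2/\sigma^2$, of a Brownian motion with drift $\mu=(J_i-x)/h$. Fill in the path with independent Brownian bridges. The rule then uses $\nu_i=\lceil\sigma^2\tau/h^2\rceil$ replications. Given $x$, the drift has density $h\phi(x+h\mu)$, so

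$$E[(1\{J_i<x\}-p_i)^2\mid x]\lesssim h,\qquad E[\tau\mid x]\lesssim h,\qquad E[\tau^2\mid x]\lesssim h.\tag{5}$$

*Moments.* Fix a central $j$. Under $P_j$, the variable $U=\Phi(J_0)$ is $\mathrm{Beta}(j+1,n-j+1)$ and is independent of $x-J_0$. Thus $\Lambda=1/(U(1-U))$ and $(j-nU)/\sqrt n$ have bounded moments of each fixed order.

Condition on $J_0$, $x$, and the identities of the $j$ better rivals. The rivals are then independent. Each has the prior restricted to one side of $J_0$, and the density of this law relative to the prior is at most $\Lambda$.

Let $\xi_i=1\{J_i<J_0\}-p_i$. Denote its means on the better and worse sides by $\alpha_-,\alpha_+$, and its variances by $\beta_-,\beta_+$. Then

$$N-\hat N=n\big(U-\Phi(x)\big)+(j-nU)(\alpha_--\alpha_+)+\Xi,\tag{6}$$

where $\Xi$ is conditionally a sum of independent, centered, bounded variables, with variance $j\beta_-+(n-j)\beta_+$. Under the unrestricted prior, given $J_0$ and $x$,

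$$U(1-U)(\alpha_--\alpha_+)^2+U\beta_-+(1-U)\beta_+=\operatorname{Var}\xi_i\le E\xi_i^2.\tag{7}$$

For a sign rule at scale $h$, (5) gives $E\xi_i^2\lesssim h+|x-J_0|$. Eqs. (5)–(7) now imply that, under $P_j$,

$$E(\hat N-N)^2\lesssim\frac{n^2}{n_0}+\frac n{\sqrt{n_0}}+nh,\qquad E\Big(\sum_i\nu_i\Big)^2\lesssim\frac{n^2}{h^2}+\frac n{h^3}.\tag{8}$$

These bounds also hold without conditioning on $N$, because the rivals are then i.i.d. given $J_0$ and $x$. The first bound also holds, with $h=1$, for the rule $p_i=0$ that takes no replications.

*A coarse test with a fixed budget $B\ge2$.* Take $n_0=\lfloor B/2\rfloor$. Level $0$ is (4) with $p_i=0$. Level $\ell\ge1$ is (4) with the rule $(\tau_0,p_0)$ at scale $2^{-\ell}$, using fresh replications of the rivals. Let $h_*=\max\{n/B,B^{-1/2}\}$. Let $\ell_*$ be the largest $\ell\ge0$ with $2^{-\ell}\ge h_*$, or $0$ if there is none. Run levels $0,\dots,\ell_*$ in order while the budget lasts, and report the last one completed.

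Put $s=n/\sqrt B$. By (8), level $\ell_*-i$ has mean squared error $\lesssim2^i(s+s^2)$. For $i\ge1$, this level is reported only if the levels up to $\ell_*-i+1$ need more than $B/2$ replications. By (8) and the inequalities of Minkowski and Markov, that event has probability

$$\lesssim4^{-i}\,\frac{n^2h_*^{-2}+nh_*^{-3}}{B^2}\lesssim4^{-i}\min\{1,s\}.$$

Let $d\ge\frac12$. The probability that level $\ell_*-i$ is reported and is off by at least $d$ is therefore

$$\lesssim\big(4^{-i}\min\{1,s\}\big)^{2/5}\big(2^i(s+s^2)d^{-2}\big)^{3/5}\lesssim2^{-i/5}(s+s^{6/5})d^{-6/5}.$$

For $i=0$, the probability is $\lesssim\min\{1,(s+s^2)d^{-2}\}$, which obeys the same final bound. Summing over $i$, we obtain

$$\Pr\{|\hat N-N|\ge d\}\lesssim(s+s^{6/5})d^{-6/5},\tag{9}$$

both unconditionally and under every central $P_j$. In particular, for fixed $\epsilon>0$,

$$\Pr\{|\hat N-N|\ge\epsilon n\}\lesssim n^{-1/5}B^{-1/2}+B^{-3/5}.\tag{10}$$

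Eq. (10) controls the errors at noncentral $j$. The central $j$ contribute $\lesssim s/n$, because $\sum_j\min\{1,(s+s^{6/5})d_j^{-6/5}\}\lesssim s$. We have proved the next lemma.

**Lemma 2:** For large $n$ and every $B\ge2$, the coarse test uses at most $B$ replications, satisfies (9) and (10), and errs with probability $\lesssim B^{-1/2}$.

### C. Testing the Rank with the Best Constant

We now construct a *fine test* for each regime. From here on $s=n/\sqrt T$, and $\eta>0$ is small and fixed.

In (R1) and (R2), fix $w<1-2\eta$ and use (4) with $n_0=\lfloor(1-w-2\eta)T\rfloor$. If the rivals need more than $(w+\eta)T$ replications, stop and run the coarse test with budget $\lfloor\eta T\rfloor$ instead. We first show that, under $P_j$ with $j/n\to\rho$, this fallback has vanishing probability and

$$(N-\hat N)/(fs)\Rightarrow N(0,v)\tag{11}$$

for a suitable $v$. In both regimes $x\to q$ in probability, and the first term of (6) contributes $\sigma^2/(1-w-2\eta)$ to $v$.

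*Case 1: (R1).* Apply to each rival a fixed bounded stopping rule with mean length at most $\lambda w$. Let $p_i$ be the posterior probability that $J_i<q$. Choose the rule so that its risk $R'$ is close to $R(\lambda w)$. By Chebyshev's inequality, the rivals use at most $(w+o_P(1))T$ replications.

The quantities $\alpha_\pm,\beta_\pm$ converge in probability to constants, and $\operatorname{Var}\xi_i\to R'$. Also $(j-nU)/\sqrt n\Rightarrow N(0,\rho(1-\rho))$, independently of $x-J_0$. The conditional central limit theorem for $\Xi$, together with (7), gives (11) with

$$v=\frac{\sigma^2}{1-w-2\eta}+\frac{\lambda R'}{f^2}.$$

*Case 2: (R2).* Take $w>0$ and any sign rule, run at scale $h=n\sigma^2fH/(wT)$. Then $h\to0$, $nh\asymp s^2\to\infty$, and $|x-J_0|=o_P(h)$. By dominated convergence, the rivals' total cost has conditional mean $(w+o_P(1))T$. Its conditional variance is $O_P(n/h^3)=o_P(T^2)$, so the fallback has vanishing probability.

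Dominated convergence also gives $E\xi_i^2=(1+o_P(1))hfV$. Moreover $E|\xi_i|=o_P(\sqrt h)$. To see this, note that the region $|J_i-x|\le Mh$ has probability $O(Mh)$, apply the Cauchy–Schwarz inequality outside it, and let $M\to\infty$.

Thus $\alpha_\pm=o_P(\sqrt h)$, and the middle term of (6) is $o_P(s)$. The conditional variance of $\Xi$ is $(1+o_P(1))nhfV$, which tends to infinity. Hence (11) holds with

$$v=\sigma^2\Big[\frac1{1-w-2\eta}+\frac{HV}w\Big].$$

At $\eta=0$, the minimum of the bracket over $w$ is $(1+\sqrt{HV})^2$.

*Summing over ranks in Cases 1 and 2.* The estimate (4) has mean squared error $\lesssim s^2$. In Case 2 this is (8), and in Case 1 it follows from (6), (7) and $n\lesssim s^2$. Together with (10), this shows that the noncentral $j$ contribute $o(T^{-1/2})$ to the error.

For $j=r+\lfloor zfs\rfloor$ with fixed $z\ne0$, (11) gives $P_j\{\text{error}\}\to\Phi(-|z|/\sqrt v)$. For central $j$, Chebyshev's inequality and (9) bound these probabilities by a constant times $\min\{1,|z|^{-6/5}\}$. Dominated convergence yields

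$$\sqrt T\,\Pr\{\text{error}\}=\frac{\sqrt T}{n+1}\sum_jP_j\{\text{error}\}\to f\int_{\mathbb R}\Phi\Big(-\frac{|z|}{\sqrt v}\Big)dz=f\sqrt{\frac{2v}\pi}.$$

In both cases $v$ can be made arbitrarily close to $\sigma^2K$.

*Case 3: (R3).* Here $s\to0$. Take $n_0=\lfloor T/2\rfloor$ and $h=\sigma/\sqrt T$, so one unit of Brownian time is $T$ replications. If a rival has $\tau_0\le\eta$, stop there and report $p_i=1\{p_0>\frac12\}$. Otherwise continue to time $\frac12$ and report $p_i=1\{X_{1/2}<0\}$. Use the uncorrected estimate $\hat N=\sum_ip_i$. Cap the rivals' replications at $(\frac12+3\eta)T$, with the same fallback as before. The total budget is at most $(1+4\eta)T$.

Let $y_i$ be the value of $\min\{\tau_0,\eta\}$ for rival $i$. For large $T$, the cap is exceeded only if two rivals have $\tau_0>\eta$ or $\sum_iy_i>2\eta$. Either event implies $\sum_{i\ne i'}y_iy_{i'}\ge2\eta^2$. By (5), this has probability $O(s^2)$ under central $P_j$. Since $\sum_j\min\{s^2,sd_j^{-6/5}\}=o(s)$, Lemma 2 shows that errors of the fallback contribute $o(T^{-1/2})$.

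Now ignore the cap, and let $W$ count the rivals with $p_i\ne1\{J_i<J_0\}$. Given $J_0$ and $x$, a rival drawn from the prior is counted with probability $\lesssim h+|x-J_0|$. So $E\,W(W-1)\lesssim s^2$, both unconditionally and under central $P_j$. An error at $N=j$ forces $W(W-1)\ge d_j^2-\frac14$. Hence all $j\notin\{r-1,r\}$ together contribute $O(s^2/n)=o(T^{-1/2})$.

At $j=r-1$, an error requires a worse rival with $p_i=1$. Put $\zeta=(J_0-x)/h$, which is Gaussian with variance tending to $2$. The conditional expected number of such rivals is at most

$$\frac{(n-j)h}{1-U}\int_\zeta^\infty\phi(x+h\mu)\Big[\Phi\Big(-\frac\mu{\sqrt2}\Big)+P_\mu\{\tau_0\le\eta,\ p_0>\tfrac12\}\Big]d\mu.$$

The integral is $\lesssim1+|\zeta|$, so we may take limits inside the expectation. The first summand gives $(1+o(1))nhf\,E(2Z)_+=(1+o(1))nhf\sqrt{2/\pi}$. The second gives $nh$ times a quantity that tends to $0$ with $\eta$, by dominated convergence and $\tau_0>0$. The case $j=r$ is symmetric. Adding the two cases and dividing by $n+1$ gives the leading term $2f\sigma\sqrt{2/(\pi T)}$. Finally, replace $T$ by $T/(1+4\eta)$ and let $\eta\downarrow0$.

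The three cases give the following lemma.

**Lemma 3:** In each of (R1)–(R3) and for every $\epsilon>0$, there are rank tests with budget $T$, symmetric in the rivals, such that $\limsup\sqrt T\,\Pr\{\text{error}\}\le f\sigma\sqrt{2K/\pi}+\epsilon$.

### D. A Lower Bound for All Rank Tests

Let $Q$ be the $r$-th smallest performance of a rival, so that $N<r$ exactly when $J_0<Q$. Fix $\delta>0$ and put

$$\mathcal L=\{|J_0-q|<\delta,\ |Q-q|<\delta\}.$$

We bound $\Pr\{\text{error},\mathcal L\}$ from below for an arbitrary sequence of tests with budget $T$.

*Two-point bounds.* Suppose two performance vectors differ by $\pm d$ or $0$ in each coordinate. Any experiment on them can be simulated from $T$ observations of $N(\pm d/2,\sigma^2)$. The average error in telling them apart is therefore at least $\Phi(-d\sqrt T/(2\sigma))$.

First pair $J_0=Q-y$ with $J_0=Q+y$. Fatou's lemma gives, with no restriction on the regime,

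$$\liminf\sqrt T\,\Pr\{\text{error},\mathcal L\}\ge2f\int_0^\infty\Phi(-y/\sigma)\,dy=f\sigma\sqrt{2/\pi}.\tag{12}$$

This settles (R1) with $\lambda=0$.

In (R3), we exchange two adjacent designs, as in [8]. Design $0$ has rank $r$ or $r+1$ with probability $2/(n+1)$. Exchanging these two ranks changes the answer and preserves $\mathcal L$. Given that the $r$-th smallest of all $n+1$ values is $y$, the gap to the next has density

$$(n+1-r)\,\frac{\phi(y+d)}{1-\Phi(y)}\Big(\frac{1-\Phi(y+d)}{1-\Phi(y)}\Big)^{n-r}.$$

This is $(1+o(1))nf$ when $y\to q$ and $d=O(T^{-1/2})=o(1/n)$. Fatou's lemma now improves the right side of (12) to $2f\int_0^\infty\Phi(-y/(2\sigma))\,dy=2f\sigma\sqrt{2/\pi}$.

It remains to treat (R2), and (R1) with $\lambda>0$. In both, $s\to\infty$.

*Step 1: Conditioning on a pilot sample.* For the analysis only, add $\lceil\eta T\rceil$ free replications of design $0$. In (R2), also add $\lceil\eta T^2/n^2\rceil$ free replications of each rival. Let $M_0,\dots,M_n$ be the posterior means after this pilot, and let $h_0$ be the rivals' common posterior standard deviation. In (R1), $M_i=0$ for $i\ge1$ and $h_0=1$. In (R2), $h_0\asymp n/T$. Define $x_0$ by

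$$\sum_{i=1}^n\Phi\big((x_0-M_i)/h_0\big)=r.$$

In (R2), let $M_{(r)}$ be the $r$-th smallest of $M_1,\dots,M_n$. For deterministic functions $\psi=\psi_n$ with $|\psi(z)|\lesssim e^{-|z|}$, and for $x'=M_{(r)}$, we have

$$\sum_{i=1}^n\psi\Big(\frac{M_i-x'}{h_0}\Big)=nfh_0\Big(\int\psi+o_P(1)\Big).\tag{13}$$

Indeed, the $M_i$ are i.i.d. $N(0,1-h_0^2)$ and $M_{(r)}\to q$ in probability. Given $M_{(r)}$, the other values form independent samples from the two sides of it. The conditional mean of the sum is as stated, its conditional variance is $O_P(nh_0)$, and $nh_0\to\infty$.

If the $\psi_n$ are uniformly equicontinuous, (13) extends to every random $x'=M_{(r)}+o_P(h_0)$. This is because a sufficiently small shift changes $\psi(z)$ by $\lesssim\min\{\epsilon,e^{-|z|}\}$, and (13) applies to that function.

For fixed $y$, the function $\psi(z)=\Phi(y-z)-1\{z\le0\}$ has integral $y$. Applying (13) to it for small positive and negative $y$ shows that $x_0=M_{(r)}+o_P(h_0)$. In both regimes, then, $x_0\to q$ in probability.

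Let $P^u$ be the law of the experiment when $M_0$ is set to $x_0+u/\sqrt T$. Since $M_0$ is independent of the rivals and their pilot, these keep their original law under $P^u$. If $f_0$ is the density of $M_0$, then

$$\sqrt T\,\Pr\{\text{error},\mathcal L\}=\int_{\mathbb R}E^u\big[f_0(x_0+u/\sqrt T);\ \text{error},\mathcal L\big]\,du.\tag{14}$$

For fixed $u$, the density factor tends to $f$ in probability and $P^u(\mathcal L)\to1$. We work under $P^u$ from now on.

*Step 2: Linearizing the rank.* Let $N(y)$ count the rivals below $y$, and put

$$D=\sqrt T(J_0-x_0)+\frac{N(x_0)-r}{fs}.$$

Condition on the pilot and $J_0$. By the mean value theorem, the mean of $N(J_0)-N(x_0)$ is $(J_0-x_0)h_0^{-1}\sum_i\phi((x'-M_i)/h_0)$ for some $x'$ between $x_0$ and $J_0$. Since $J_0-x_0=O_P(T^{-1/2})=o_P(h_0)$, this equals $(1+o_P(1))nf(J_0-x_0)$, by (13) in (R2) and directly in (R1). The conditional variance is at most the absolute value of the mean, which is $O_P(s)$. Therefore

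$$(N-r)/(fs)=D+o_P(1).\tag{15}$$

Let $\mathcal F_t$ contain the pilot, the test's randomization and its first $t$ replications. The likelihood factorizes even under adaptive sampling, so the $J_i$ are independent Gaussians given $\mathcal F_t$. Put $\pi_i(t)=P^u\{J_i<x_0\mid\mathcal F_t\}$. Given $\mathcal F_t$, let $D$ have mean $\bar D_t$ and variance

$$v_t=T\operatorname{Var}(J_0\mid\mathcal F_t)+\frac1{f^2s^2}\sum_{i=1}^n\pi_i(t)(1-\pi_i(t)).\tag{16}$$

Conditionally, $D$ is a Gaussian with variance bounded away from zero, plus independent terms of range $1/(fs)\to0$. By the Berry–Esseen theorem, its conditional distribution function is uniformly within $o(1)$ of that of $N(\bar D_t,v_t)$.

We have $\bar D_0=u$. Also, $v_0$ converges in probability to a constant $v^0$, by (13) in (R2) and directly in (R1). Thus $D\Rightarrow N(u,v^0)$. By (15), the events $\{N<r\}$ and $\{D<0\}$ agree with probability tending to one, and so

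$$P^u\{\text{error}\}\ge E^u\,\Phi\big(-|\bar D_T|/\sqrt{v_T}\big)-o(1).\tag{17}$$

*Step 3: Bounding the final variance.* Let $wT$ be the random number of replications that the test gives to the rivals. The first term of (16) is at least $\sigma^2/(1-w+\eta)-o(1)$ at time $T$.

To bound the second term, we decouple the rivals by charging $c>0$ per replication, in the spirit of Whittle's relaxation [17]. We take $c$ constant in (R1) and $c\asymp n^2/T^2$ in (R2), so that $cT\asymp s^2$. Let $\Psi_i(t)$ be the infimum of

$$E\big[(1\{J_i<x_0\}-p)^2+c\nu\big]$$

over bounded stopping rules that start from rival $i$'s posterior at time $t$, take $\nu$ more replications of it, and report $p$. Then $0\le\Psi_i\le\pi_i(1-\pi_i)\le\frac14$. By the Bellman inequality, one replication of rival $i$ changes $\Psi_i$ by at least $-c$ in conditional expectation. Hence $\sum_i\Psi_i(t)$, plus the charges paid so far, is a submartingale.

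At such a replication, $E\,\Delta(\Psi_i^2)\ge E(\Delta\Psi_i)^2-c/2$. Only one $\Psi_i$ changes at a time, and $\pi_i(1-\pi_i)$ is a supermartingale. So, given $\mathcal F_0$, the martingale part of our submartingale has variance at most

$$\sum_iE[\Psi_i(T)^2\mid\mathcal F_0]+\frac{cT}2\le\sum_i\pi_i(0)(1-\pi_i(0))+\frac{cT}2=O_P(s^2).$$

It follows that

$$\sum_i\pi_i(T)(1-\pi_i(T))\ge\sum_i\Psi_i(0)-cwT-O_P(s).\tag{18}$$

Write $\Psi_i(0)=\psi((M_i-x_0)/h_0)$, where $0\le\psi\le\Phi(1-\Phi)$. These functions are uniformly equicontinuous. Indeed, stop a nearly optimal rule before its charge exceeds $M$. By Markov's inequality this adds at most $1/M$ to its risk, and its loss is now at most $1+M$. Comparing two priors in total variation gives $|\psi(z)-\psi(z')|\le1/M+(1+M)|z-z'|$ for every $M$.

In (R1), it follows that $\Psi_i(0)\to\inf_{z\ge0}[R(z)+cz]$. By convex duality and Dini's theorem, finitely many of the lines $y\mapsto\inf_z[R(z)+cz]-cy$ approximate $R$ uniformly on $[0,\lambda]$ to any accuracy. So the left side of (18) is at least $n(R(\lambda w)-o_P(1))$. Hence

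$$v_T\ge\min_{0\le w\le1}\Big[\frac{\sigma^2}{1-w+\eta}+\frac{\lambda R(\lambda w)}{f^2}\Big]-o_P(1).\tag{19}$$

In (R2), put

$$\kappa=1+\sqrt A,\qquad c_0=\sigma^4f^2\kappa^2,\qquad h=n/T,\qquad c=c_0h^2/\sigma^2.$$

At scale $h$, the charge is $c_0$ per unit of Brownian time. The pilot posterior has the form of the $\bar P$-posterior at time $t_0=h^2/h_0^2$, and $t_0\to\eta/\sigma^2$.

Construct a sign rule as follows. If $\tau_0\le t_0$, use $(\tau_0,p_0)$. Otherwise, from time $t_0$, follow the optimal rule for the problem defining $\psi$, with a finite horizon. Under $\bar P$, $X_{t_0}/t_0$ has Lebesgue law. The finite-horizon values decrease to $\psi$ and are dominated by $\Phi(1-\Phi)$. Every sign rule satisfies $V+c_0H\ge2\sqrt{c_0A}$ by (1), so letting the horizon grow gives

$$2\sqrt{c_0A}\le\frac{h_0}h\int\psi+\bar E\big[(1\{\mu<0\}-p_0)^2;\ \tau_0\le t_0\big]+c_0\,\bar E\min\{\tau_0,t_0\}.$$

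By Lemma 1 and dominated convergence, the last two terms are at most some $\epsilon_\eta$ that tends to $0$ with $\eta$. Eq. (13) and $nh=s^2$ now give

$$\sum_i\Psi_i(0)\ge fs^2\big(2\sqrt{c_0A}-\epsilon_\eta-o_P(1)\big).$$

Insert this in (18) and (16), and use $1/y\ge2\kappa-\kappa^2y$. The random fraction $w$ cancels:

$$\begin{aligned}v_T&\ge\sigma^2\big[2\kappa-\kappa^2(1-w+\eta)+2\kappa\sqrt A-\kappa^2w\big]-\epsilon_\eta/f-o_P(1)\\&=\sigma^2\kappa^2(1-\eta)-\epsilon_\eta/f-o_P(1).\end{aligned}\tag{20}$$

In both regimes, therefore, $v_T\ge v-o_P(1)$ for a constant $v>0$ that does not depend on $u$ and tends to $\sigma^2K$ as $\eta\downarrow0$.

*Step 4: From variance to error.* Since $E^u[(\bar D_T-u)^2+v_T\mid\mathcal F_0]=v_0$, the pair $(\bar D_T,v_T)$ is tight. Let $(b,\tilde v)$ be a subsequential limit in law, so that $\tilde v\ge v$. Take standard Gaussians $Z',Z''$, independent of each other and of this pair, and put $b'=b+\sqrt{\tilde v-v}\,Z'$.

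By Step 2, $b'+\sqrt v\,Z''$ has law $N(u,v^0)$. Dividing characteristic functions shows that $b'\sim N(u,v^0-v)$. Revealing $b'$ can only help in guessing the sign of $b'+\sqrt v\,Z''$, so

$$E\,\Phi\big(-|b|/\sqrt{\tilde v}\big)\ge E\,\Phi\big(-|u+\sqrt{v^0-v}\,Z|/\sqrt v\big).$$

The right side integrates over $u\in\mathbb R$ to $\sqrt{2v/\pi}$. Combine this with (17), apply Fatou's lemma in (14), and let $\eta\downarrow0$. Together with the two-point bounds, this proves the following lemma.

**Lemma 4:** For every $\delta>0$, every sequence of rank tests with budget $T$ satisfies (12). In each of (R1)–(R3), it satisfies $\liminf\sqrt T\,\Pr\{\text{error},\mathcal L\}\ge f\sigma\sqrt{2K/\pi}$.

### E. Selecting an mSG

Call $\theta_a$ *relevant* if fewer than $m$ of $\theta_1,\dots,\theta_{a-1}$ are good. Put $b_a=\Pr\{\mathrm{Bin}(a-1,\rho)<m\}$. The sum $\sum_{a\ge1}b_a$ is the mean waiting time for $m$ successes, which is $m/\rho$.

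*Lower bound.* Fix $L$ and $\delta$. For $a\le L$, let $\mathcal H_a$ be the event that

1. every $J_i$ with $i\le L$ and $i\ne a$ lies outside $[q-\delta,q+\delta]$, and
2. fewer than $m$ of $J_1,\dots,J_{a-1}$ lie below $q$.

Condition on these $L-1$ values, and suppose that $\ell$ of them lie below $q$. Consider the rank test of $\theta_a$ against $\theta_{L+1},\dots,\theta_k$ with $r=g-\ell$, and let $\mathcal L_a$ be its event $\mathcal L$. On $\mathcal H_a\cap\mathcal L_a$, we have $\theta_a\in S^*$ exactly when $N<r$.

Any selection procedure thus induces a randomized rank test, which answers yes if $\theta_a\in S$. Its errors on $\mathcal H_a\cap\mathcal L_a$ are selection errors. These events are disjoint for different $a$. Lemma 4 holds for every sequence of tests, hence uniformly over tests, and so

$$\liminf\sqrt T\,e(k,T)\ge f\sigma\sqrt{2K/\pi}\,\sum_{a\le L}\Pr(\mathcal H_a).$$

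The sum tends to $m/\rho$ as $\delta\downarrow0$ and then $L\to\infty$. By (12), the same bound with $1$ in place of $K$ holds without any restriction on the regime.

*Upper bound.* We first screen the designs and then concentrate the budget, as in the two-stage method of [8]. Each design is tested against the other $k-1$, with $r=g$ and fresh replications.

> **Algorithm 1** Screening and refinement for the $m$ simplest good designs
>
> Step 0: Fix $\eta\in(0,1)$ and an integer $L$.
>
> Step 1: Run the coarse test on each $\theta_a$ with budget $\lfloor\eta T/(2a^2)\rfloor$, obtaining $\hat N_a$. If this budget is below 2, classify $\theta_a$ arbitrarily.
>
> Step 2: Among $a\le L$, choose the design whose $\hat N_a$ is closest to $g-\frac12$. Replace its classification by the result of the fine test, with budget $\lfloor(1-\eta)T\rfloor$.
>
> Step 3: Return the $m$ simplest designs classified as good, completing the set arbitrarily if needed.

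The output is correct if every relevant design is classified correctly. Let $N_a$ be the number of designs better than $\theta_a$. The tests are symmetric in the rivals, and the ranking is independent of the sorted performances. So, given $N_a$, the outcomes of tests on $\theta_a$ are independent of the ranking.

The probability that $\theta_a$ is relevant, given $N_a$, tends to $b_a$ uniformly in $N_a$. By Hoeffding's inequality for sampling without replacement, it is also $\lesssim e^{-\gamma a}$ for some $\gamma>0$. There are three sources of error.

1. *A relevant design with $a>L$ is misclassified.* By Lemma 2, this has probability $\lesssim(\eta T)^{-1/2}\sum_{a>L}ae^{-\gamma a}$.

2. *The fine test errs on a relevant design.* Imagine it run on all $a\le L$. By Lemma 3, $\sqrt T$ times this probability has limit superior at most $(m/\rho)f\sigma\sqrt{2K/\pi}$, plus a term that can be made arbitrarily small by taking $\eta$ and the tolerance in Lemma 3 small. In (R1) this uses the continuity of $K_1$, which follows from that of $R$.

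3. *The coarse test errs on some $a\le L$ that is not chosen in Step 2.* Fix $\epsilon>0$. By (10), outside an event of probability $o(T^{-1/2})$, we have $|\hat N_i-N_i|\le\epsilon k$ for all $i\le L$. The error on $\theta_a$ then forces $|\hat N_a-g+\frac12|\le\epsilon k$, so the chosen design $i\ne a$ has $|N_i-g+\frac12|\le2\epsilon k$. Given $N_a$ and the coarse outcome on $\theta_a$, such an $i\le L$ exists with probability at most $L(4\epsilon k+1)/(k-1)$. The coarse error itself has probability $O(T^{-1/2})$. Since $\epsilon$ is arbitrary, this source contributes $o(T^{-1/2})$.

Letting $L\to\infty$ and then $\eta\downarrow0$ matches the lower bound. If Step 2 is omitted, the first estimate with $L=0$ gives $e(k,T)\lesssim T^{-1/2}$ in every regime. We have proved the main result.

**Theorem 1:** Under Assumptions 1–3, $e(k,T)=\Theta(T^{-1/2})$, whatever the relative growth of $k$ and $T$. In each of (R1)–(R3),

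$$e(k,T)\sim\frac{mf\sigma}{\rho}\sqrt{\frac{2K}{\pi T}},$$

with $K$ given by (2). In particular, $K=1$ when $T/k\to0$, $K=(1+\sqrt A)^2\in[9,11.25)$ in (R2), and $K=4$ in (R3). With suitable parameters, Algorithm 1 comes within any fixed factor $1+\epsilon$ of this error.

For comparison, consider naming the whole set $G$ when $T=o(k^2)$. Fix $\ell$. Condition on the sorted performances and on the identities of all designs outside ranks $g-\ell+1,\dots,g+\ell$. The remaining $2\ell$ performances span a range $\Delta=O_P(1/k)$. For any two arrangements of them, the Kullback–Leibler divergence between the laws of the data is at most $T\Delta^2/(2\sigma^2)$, which tends to $0$ in probability. So $G$ is named correctly with probability at most $\binom{2\ell}{\ell}^{-1}+o(1)$. As $\ell$ is arbitrary, we obtain the following.

**Theorem 2:** Under Assumptions 1–3, if $T=o(k^2)$, then every procedure's estimate $\bar G$ of the top-$g$ set satisfies $\Pr\{\bar G=G\}\to0$.

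## IV. Numerical Results

We evaluate the asymptotic formula; the figures below are not simulation estimates. Since $e(k,T)$ is nonincreasing in $T$, Theorem 1 can be inverted. Let $\varepsilon\to0$ and $k\to\infty$ in one of the three ranges of the table. The least budget that achieves error $\varepsilon$ is then asymptotic to

$$K\cdot\frac2\pi\Big(\frac f\rho\Big)^2\Big(\frac{m\sigma}\varepsilon\Big)^2.$$

The last two columns give this budget in units of $(m\sigma/\varepsilon)^2$.

| Number of designs | $K$ | $\rho=0.5$ | $\rho=0.1$ |
|---|---|---|---|
| $1\ll k\ll\varepsilon^{-1}$ | 4 | 1.62 | 7.84 |
| $\varepsilon^{-1}\ll k\ll\varepsilon^{-2}$ | between 9 and 11.25 | between 3.64 and 4.56 | between 17.6 and 22.1 |
| $k\gg\varepsilon^{-2}$ | 1 | 0.405 | 1.96 |

**Remark 1.** Passing from the first row to the second multiplies the budget by at least $9/4$. Passing to the third divides it by at least $9$. The three fine tests explain this. A borderline design is compared with a single close rival in the first row, with about $k^2/T$ close rivals in the second, and with the prior quantile $q$ in the third.

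**Remark 2.** In (R2), the optimizing share in Case 2 is $w=\sqrt A/(1+\sqrt A)$, which lies between $0.66$ and $0.71$. Roughly two thirds of the budget is thus spent on designs that are almost all too complex to be selected. This share does not depend on $m$, $\rho$ or $\sigma$.

**Remark 3.** The criteria APCSm and APCSb of [1] are bounded above by the posterior probability that $\bar G=G$. By Theorem 2, under the present prior they tend to zero in mean throughout (R1) and (R2), for every allocation. By Theorem 1, the optimal probability of correct selection tends to one there.

**Remark 4.** If some complexities are equal, breaking ties in a fixed order yields a valid mSG. The upper bounds of Theorem 1 therefore hold for finding an mSG under any fixed assignment of complexities. Our lower bounds use Assumption 2.

## V. Conclusion

For a known i.i.d. Gaussian model with distinct complexities, fixed $m$ and a fixed fraction of good designs, the budget needed to find the simplest good designs stays bounded as the design space grows. For a small error probability it is not monotone in the size of that space, and in the intermediate range it is governed by one universal stopping problem.

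Two constants remain open. We have characterized $A$ variationally and bounded it, but have no closed form for it. When $T/k^2$ tends to a positive limit, we have determined only the order of the error. Knowledge of the prior is also used in an essential way in (4). The quantile estimation bounds of [10] suggest that without it the exponent $1/2$ may itself change when $k$ is large.
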